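# All Colors Shortest Path on unit weight trees: how height governs approximability

Claude

*Autonomous unpublished manuscript*

**Abstract** The *All Colors Shortest Path problem on trees* (*ACSP-t*) asks for a shortest walk from the root of a node colored tree that meets every color. We study unit weight trees with $n$ nodes and height at most $h$, and put $t=\max\{4,h/\log n\}$. We give a polynomial time algorithm with ratio $(1+o(1))\ln h+O(\log^2t)$. Assuming that quadratic equations over $\mathbb F_2$ need nearly exponential randomized time, we prove that the first term is optimal and that the second is optimal up to a factor $O(\log\log t)$. Under this assumption, the best ratio is $(1+o(1))\ln\ln n$ at height $\log n$, but $(\log\log n)^{2-o(1)}$ at height $(\log n)^{1+\varepsilon}$, even with only $(\log n)^{1+\varepsilon}$ colors. Under the randomized Satisfiability Hypothesis, we still exclude ratio $O(\log\log n)$ at the latter height. On unit weight complete binary trees with a large constant bound $\rho$ on the node to color ratio, the best ratio is $(1+o(1))\ln\ln\rho$ unless NP $\subseteq$ BPP.

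**Keywords** Inapproximability · Approximation algorithms · Group Steiner tree · Color coding · Node to color ratio

## 1 Introduction

This paper examines how far the inapproximability of *ACSP-t* can be strengthened when every edge has weight one. Akçay et al. (2018) introduced the problem and ruled out constant ratios unless P = NP. They asked for algorithms with guarantees and for tighter lower bounds. Their experiments use trees of at most logarithmic height with weights between 1 and 10, and suggest that the node to color ratio affects difficulty.

In general, *ACSP-t* behaves like the Group Steiner Tree problem, whose approximability with $k$ groups is roughly $\log^2k$. That bound says little about trees like those in the experiments. When edges have unit weight and each node has one color, a walk collects at most one color per step, and any color can be reached in $h$ steps. The height is therefore the natural parameter. We find that the behavior changes just above $h=\log n$.

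Write $t=\max\{4,h/\log n\}$. The hypotheses QH (quadratic equations need nearly exponential time) and SH (the Satisfiability Hypothesis) are stated in Sect. 3. Our contributions, all for unit weights, are as follows.

1. We give a polynomial time algorithm with ratio $(1+o(1))\ln h+O(\log^2t)$.
2. Under QH, we exclude ratio $\max\{(1-\varepsilon)\ln h,\ c\log^2t/\log\log t\}$ for a constant $c>0$. Hardness $(\log k)^{2-o(1)}$ then holds with only $k=(\log n)^{1+\varepsilon}$ colors, although $O(\log n)$ colors can be handled exactly.
3. For polylogarithmic heights, we match this lower bound within a constant factor in time $n^{O(\log\log n)}$.
4. Under SH, we determine, within absolute constants, the best ratio at height $(\log n)^a$ in time $n^{O((\log n)^\delta)}$, for all fixed $a,\delta>0$.
5. On complete binary trees with $n/k\le\rho$, we obtain ratio $(1+o(1))\ln\ln\rho$. For large constant $\rho$ this is asymptotically optimal unless NP $\subseteq$ BPP.

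Section 2 reviews earlier work, and Sect. 3 fixes definitions. The lower bounds are proved in Sect. 4 and the algorithm is given in Sect. 5. Section 6 compares the two and treats the node to color ratio. Section 7 concludes.

## 2 Related work

The problem on general graphs is due to Bilge et al. (2015). Anglès d'Auriac et al. (2016) study the smallest connected subgraph containing all colors. They show that finding it is NP-hard on trees and polynomial with $O(\log n)$ colors.

For Group Steiner Tree on trees, Garg et al. (2000) obtain ratio $O(\log n\log k)$. Hajiaghayi and Yun (2026) extend this to all graphs, and Belgi and Nutov (2026) improve it to $O(\log\min\{n,k\}\log k)$. Our algorithm combines the recursive greedy method (Chekuri et al. 2006; Chekuri and Pál 2005), including its use of higher arity, with color coding (Alon et al. 1995).

The closest lower bound is the $\log^{2-\varepsilon}k$ hardness of Halperin and Krauthgamer (2003), which builds on the random groups of Halperin et al. (2007). Grandoni et al. (2019) sharpen it to $\Omega(\log^2k/\log\log k)$ under the Projection Games Conjecture and subexponential hardness of NP. Cygan et al. (2018) study its running time consequences.

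These instances have $\log k=\Theta(\log n)$, and padding them does not give our bounds. Gaining a factor $d$ over the logarithmic hardness of Set Cover takes $M^{\Omega(d)}$ groups for a formula of size $M$, and $M$ must exceed $\log n$. With $(\log n)^a$ groups, the gain is only $O(a)$.

We keep the recursive random groups of Halperin and Krauthgamer, and the test of Lund and Yannakakis (1994) on which they rest. Our analysis uses the square root of the probability of missing a group, and needs only a constant gap below the top level. This lets us use games with very few vertices and very large alphabets.

Such games, and covering instances with small universes, are familiar in parameterized inapproximability (Cohen-Addad et al. 2019; Lin 2019). Lemma 4 uses the idea of Guruswami et al. (2024, 2025) of running a proof of proximity on all coordinates of a vector at once. Lemma 5 is the reduction of Feige (1998) with the parameters of Trevisan (2001). We include its proof because our set size grows with $n$.

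## 3 Definitions and hypotheses

Logarithms are binary unless written $\ln$.

**Definition 1** An instance of unit weight *ACSP-t* is a tree with $n$ nodes, a root $r$, and one of $k$ colors on each node. OPT is the least number of steps in a walk that starts at $r$ and visits every color.

A *rooted subtree* $S$ is a subtree containing the root, and $|S|$ is its number of edges. The shortest walk from $r$ through all of $S$ has length
$$2|S|-\operatorname{height}(S) \tag{3.1}$$
(Akçay et al. 2018, Proposition 1). In our constructions, a node whose color is not specified has the color of $r$. Attaching such leaves to $r$ increases $n$ without changing OPT.

A randomized reduction has *gap* $G$ if it outputs an instance and a number $L$ with the following properties. Yes-inputs always give $\mathrm{OPT}\le L$, and no-inputs give $\mathrm{OPT}>GL$ with probability at least $0.9$. If an intended color is placed on no node, we set $\mathrm{OPT}=\infty$, which is recognized at once. A $G$-approximation algorithm, even a randomized one, then decides the input with bounded error.

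Both hypotheses below refer to bounded error randomized algorithms.

**SH.** For no fixed $\delta>0$ can 3-SAT with $M$ clauses be decided in time $2^{O(M^{1-\delta})}$.

**QH.** For some integer $a_0\ge1$, solvability of $N$ quadratic equations in $N$ variables over $\mathbb F_2$ cannot be decided in time $2^{O(N/(\log N)^{a_0})}$.

We do not assume the Exponential Time Hypothesis. Hajiaghayi and Yun (2026) report recent subexponential algorithms for 3-SAT, and use SH and the exponential hardness of binary syndrome decoding instead. QH holds if syndrome decoding of length $N$ needs randomized time $2^{\Omega(N)}$. Indeed, an instance consists of at most $N$ independent linear equations and a weight bound. The weight bound has a circuit of size $O(N)$, and each gate is one quadratic equation.

**Definition 2** A *projection game* is a bipartite multigraph $(X,Y,E)$ with a label set $\Sigma_v$ for each vertex and a map $\pi_e:\Sigma_x\to\Sigma_y$ for each edge $e=(x,y)$. The edge is satisfied if $\pi_e$ sends the label of $x$ to that of $y$. The *value* is the largest fraction of edges satisfied by a possibly partial labeling.

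A $(q,s)$-*game* is a projection game in which $X$ and $Y$ are each partitioned into *blocks*, at most $q$ in total. Each block has a list of at most $2^s$ labelings of its vertices. The game is *satisfiable* if some choice of one listed labeling per block satisfies every edge.

We use four published results.

- **F1** (Moshkovitz and Raz 2010). For any $\epsilon=\epsilon(M)>0$, 3-SAT with $M$ clauses reduces to distinguishing value 1 from value at most $\epsilon$ in projection games with $M^{1+o(1)}\operatorname{poly}(1/\epsilon)$ vertices and edges and with labels of $\operatorname{poly}(1/\epsilon)$ bits. The time is polynomial in $M$, $1/\epsilon$ and the number of labels.
- **F2** (Rao 2011). If a projection game has value at most $1-\eta$, its $\ell$-fold parallel repetition has value at most $2^{-\Omega(\eta^2\ell)}$, whatever the label sets.
- **F3** (Raz 1998; Feige 1998). For every $\ell$, 3-SAT reduces in time $M^{O(\ell)}$ to distinguishing value 1 from value $2^{-\Omega(\ell)}$ in biregular projection games whose degrees and label sets have size at most $7^\ell$. All vertices of $Y$ have the same label set.
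- **F4** (Ben-Sasson et al. 2006; Dinur and Reingold 2006). Fix $\delta>0$. From a circuit $D$ one can construct, in polynomial time, a nonadaptive verifier that uses $O(\log|D|)$ coins and reads $O(1)$ bits of an input and of a polynomial length proof. Every input accepted by $D$ has a proof that always passes. An input at relative distance at least $\delta$ from all accepted inputs is rejected with probability at least $1/2$, whatever the proof.

## 4 Inapproximability of unit weight *ACSP-t*

### 4.1 From games to random sets

Given a $(q,s)$-game, let $\Gamma$ be the set of pairs $(B,a)$, where $B$ is a block and $a$ is a listed labeling of $B$. The *test* of the game is the following random set $R\subseteq\Gamma$.

With probability $1/2$, it consists of all pairs of a uniformly random block. Otherwise, choose a uniform edge $e=(x,y)$ and a uniform function $f:\Sigma_y\to\{0,1\}$, and put
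$$R=\{(B,a):x\in B,\ f(\pi_e(a(x)))=0\}\ \cup\ \{(B,a):y\in B,\ f(a(y))=1\}.$$
Write $w(c)=\Pr[c\in R]$ and $w(A)=\sum_{c\in A}w(c)$. There are at least two blocks, so $1/(2q)\le w(c)\le1/2$.

**Lemma 1**

(i) *If the game is satisfiable, some $A\subseteq\Gamma$ always has $|A\cap R|=1$.*

(ii) *If the value is at most $1-\eta$, every $A\subseteq\Gamma$ has $\Pr[|A\cap R|\ne1]\ge\eta/4$.*

(iii) *If $\Lambda\ge1$, the value is at most $1/(64\Lambda^2)$, and $w(A)\le\Lambda$, then $\Pr[A\cap R=\emptyset]\ge2^{-8\Lambda-3}$.*

*Proof* For (i), take the pairs of a satisfying choice. For the other parts, let $A_v$ be the set of pairs of $A$ in the block of vertex $v$.

(ii) Fix $e=(x,y)$. For $\beta\in\Sigma_y$, compare the number of pairs in $A_x$ that project to $\beta$ with the number of pairs in $A_y$ that assign $\beta$ to $y$. If these numbers differ for some $\beta$, flipping $f(\beta)$ changes $|A\cap R|$. If they agree for every $\beta$, then $|A\cap R|=|A_x|=|A_y|$ for all $f$.

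Hence $|A\cap R|\ne1$ for at least half of the functions $f$, unless $A_x$ and $A_y$ are singletons that satisfy $e$. The singletons define a partial labeling, so this exception covers at most a $1-\eta$ fraction of the edges. The edge branch of the test is taken with probability $1/2$.

(iii) We have $\mathbb E_e(|A_x|+|A_y|)\le4w(A)$. So at least half of the edges are *small*, meaning that $|A_x|+|A_y|\le8\Lambda$. Choose a random pair of $A$ in each block that has one. A small edge that is satisfied by some member of $A_x\times A_y$ is then satisfied with probability at least $1/(16\Lambda^2)$. Such edges therefore form at most a quarter of $E$.

For each remaining small edge, the event $A\cap R=\emptyset$ prescribes at most $8\Lambda$ values of $f$, without conflict. Its overall probability is at least $\frac12\cdot\frac14\cdot2^{-8\Lambda}$. $\square$

The next inequality is the main step. Its proof splits a loss into two nonnegative terms, one for overlap and one for fluctuation. Both can be small only if some set meets $R$ exactly once almost always.

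**Lemma 2** *Suppose the value is at most $1-\eta$, and let $\kappa=\eta/128$. Given numbers $\theta_c\in[0,1]$ for $c\in\Gamma$, define $\theta\in[0,1]$ by*
$$(1-\theta)^2=\mathbb E\prod_{c\in R}(1-\theta_c)^2 .$$
*Then $\sum_cw(c)\theta_c\ge\theta+\kappa\theta^2$.*

*Proof* Put $V=1-\prod_{c\in R}(1-\theta_c)$ and $F=\sum_{c\in R}\theta_c-V$. The Cauchy–Schwarz inequality gives $\mathbb EV\ge\theta$. Expanding the square gives $\mathbb E(V-\theta)^2=2(1-\theta)(\mathbb EV-\theta)$. Thus
$$\sum_cw(c)\theta_c-\theta\ \ge\ \mathbb E\Big[F+\tfrac12(V-\theta)^2\Big]. \tag{4.1}$$

List the numbers $\theta_c$, $c\in R$, in any order as $\theta_1,\theta_2,\dots$. Let $V_i=1-\prod_{j\le i}(1-\theta_j)$ and $\Delta_i=V_i-V_{i-1}=\theta_i(1-V_{i-1})$. Then
$$F=\sum_i\theta_iV_{i-1}\ \ge\ \sum_i\Delta_iV_{i-1}=\tfrac12\Big(V^2-\sum_i\Delta_i^2\Big)\ \ge\ 0. \tag{4.2}$$

Let $A=\{c:\theta_c\ge\theta/2\}$, and suppose $|A\cap R|\ne1$. There are three cases.

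- If $|A\cap R|\ge2$, list two of its members first. Then $F\ge\theta_1\theta_2\ge\theta^2/4$.
- If $A\cap R=\emptyset$ and $V\ge3\theta/4$, then (4.2) gives $F\ge\frac12V(V-\theta/2)\ge3\theta^2/32$.
- If $V<3\theta/4$, then $\frac12(V-\theta)^2\ge\theta^2/32$.

By Lemma 1(ii), the nonnegative expression in (4.1) is at least $\theta^2/32$ with probability at least $\eta/4$. $\square$

### 4.2 The tree

Take a $(q_0,s_0)$-game $G_0$, a $(q_1,s_1)$-game $G_1$, and positive integers $d$ and $\Lambda$. The pair of games is a *yes-input* if both are satisfiable. It is a *no-input* if $G_0$ has value at most $1/(64\Lambda^2)$ and $G_1$ has value at most $1-\eta$.

Form a tree $\mathcal T$ of depth $d+1$. The children of the root are indexed by the set $\Gamma$ of $G_0$. The children of each node at depth $1,\dots,d$ are indexed by the set $\Gamma$ of $G_1$.

Let every internal node choose a set of its children by an independent copy of its test. A node is *alive* if every step on its path from the root was chosen. A *random group* is the set of alive nodes at depth $d+1$. Let $w(v)$ be the probability that $v$ is alive. For a rooted subtree $S$, let $w(S)$ be the sum of $w(v)$ over its nonroot nodes.

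**Lemma 3** *For a no-input, every rooted subtree $S$ with $w(S)\le W:=\kappa d^2\Lambda/8$ misses a random group with probability at least $2^{-8\Lambda-4}$.*

*Proof* For a nonroot node $v\in S$, let $p_v$ be the probability, given that $v$ is alive, that the group has no node of $S$ in the subtree of $v$. Put $\theta_v=1-\sqrt{p_v}$, and put $\theta_v=0$ outside $S$. Summing over the nodes of $S$ at depth $i$, define
$$m_i=\sum w(v),\qquad \Theta_i=\sum w(v)\theta_v\le m_i .$$

Distinct subtrees use independent tests, so Lemma 2 applies at every node of depth $i=1,\dots,d$. Suppose $\Theta_1>0$. Summing that lemma over depth $i$ and using Cauchy–Schwarz gives $\Theta_{i+1}\ge\Theta_i+\kappa\Theta_i^2/m_i$. Therefore
$$\frac1{\Theta_i}-\frac1{\Theta_{i+1}}\ \ge\ \frac{\kappa}{m_i+\kappa\Theta_i}\ \ge\ \frac{\kappa}{2m_i}.$$
Since $\sum_{i\le d}1/m_i\ge d^2/w(S)$, we get $\Theta_1\le2w(S)/(\kappa d^2)\le\Lambda/4$. This also holds if $\Theta_1=0$.

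Now draw all tests except the one at the root. Let $A$ be the set of children of the root from which a path of chosen steps leads to a node of $S$ at depth $d+1$. As $1-p_v\le2\theta_v$, we have $\mathbb E\,w(A)\le\Lambda/2$. So $w(A)\le\Lambda$ with probability at least $1/2$. Applying Lemma 1(iii) at the root completes the proof. $\square$

**Proposition 1** *Let $n$ be a large power of two, and suppose that*
$$2q_0(2q_1)^d\le2^\Lambda,\qquad s_0+ds_1\le\tfrac12\log n,\qquad \Lambda\le\tfrac1{30}\log n. \tag{4.3}$$
*There is a reduction with gap $\eta d\Lambda/2^{14}$ from the pair of games to unit weight ACSP-t with $n$ nodes. The height and the number of colors are at most $2^{10\Lambda+7}\log n$. The time is polynomial in $n$ and the size of the games.*

*Proof* Draw $K=2^{10\Lambda+5}\log n$ independent random groups. Attach a leaf of a new color $i$ to every node of the $i$th group. Replace the edge into each node $v$ of $\mathcal T$ by a path of $\lceil Kw(v)\rceil$ edges.

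At depth $i$ we have $2^{-\Lambda}\le w(v)\le2^{-i}$. Hence the path into $v$ has at most $2Kw(v)$ edges, and the height is at most $2K+1$. By (4.3), $\mathcal T$ has at most $2^\Lambda\sqrt n$ nodes. The instance has at most $2K\cdot2^\Lambda\sqrt n\le n$ nodes, and we pad it to $n$.

(Yes-input) Starting at the root, repeatedly take the children given by Lemma 1(i). The resulting subtree always has exactly one alive node at each depth. It therefore meets every group and has weight $d+1$. Adding one leaf per color gives at most $2K(d+1)+K\le5Kd$ edges. Thus $\mathrm{OPT}\le10Kd$.

(No-input) By (4.3) we have $d\le\Lambda$, so $W\le2^\Lambda$. A rooted subtree of $\mathcal T$ of weight at most $W$ then has at most $4^\Lambda$ nonroot nodes. There are at most $n^{4^\Lambda}$ such subtrees. By Lemma 3, the probability that one of them meets all groups is at most
$$n^{4^\Lambda}\exp(-2^{-8\Lambda-4}K)=n^{4^\Lambda}\exp(-2\cdot4^\Lambda\log n)\le1/n .$$
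Outside this event, every feasible walk visits a rooted subtree of $\mathcal T$ of weight more than $W$. So $\mathrm{OPT}>KW$, and the gap is $W/(10d)\ge\eta d\Lambda/2^{14}$. $\square$

### 4.3 Games with few vertices

**Lemma 4** *There are absolute constants $C\ge1$ and $\eta>0$ with the following property. Given $N$ quadratic equations in $N$ variables over $\mathbb F_2$ and an integer $p\ge2$, put $s=C\lceil N/p\rceil\log p$. In time polynomial in $N$ and $2^s$, one can construct a $(p^C,s)$-game whose blocks are single vertices. The game is satisfiable if the equations are solvable, and has value at most $1-\eta$ otherwise.*

*Proof* Let $m=\lceil N/p\rceil$. After padding, divide the variables into vectors $x_1,\dots,x_p\in\mathbb F_2^m$ and the equations into $p$ sets of size $m$. The system becomes
$$\sum_{i,j=1}^pQ_{lij}(x_i,x_j)=0\qquad(l=1,\dots,p),$$
where each $Q_{lij}$ is a vector of $m$ polynomials of degree at most two.

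Take a field $\mathbb F$ of characteristic two with $20p\le|\mathbb F|<40p$, and identify $1,\dots,p$ with distinct elements of it. Interpolate the coefficients of the $Q_{lij}$ to obtain $Q(\alpha,\beta,\gamma;\cdot,\cdot)$, of degree less than $p$ in each of $\alpha,\beta,\gamma$.

Call a pair $(\xi,\psi)$ of polynomials over $\mathbb F$ *admissible* if:

- $\xi$ is univariate, has degree less than $p$, and takes values in $\{0,1\}$ on $1,\dots,p$;
- $\psi$ is trivariate, has degree less than $3p$ in each variable, and satisfies $\sum_{i,j=1}^p\psi(l,i,j)=0$ for $l=1,\dots,p$.

A sequence of $m$ admissible pairs gives vector valued polynomials $\Xi$ and $\Psi$. The system is solvable if and only if some such sequence satisfies the identity
$$\Psi(\alpha,\beta,\gamma)=Q(\alpha,\beta,\gamma;\Xi(\beta),\Xi(\gamma)). \tag{4.4}$$
In one direction, interpolate $\Xi(i)=x_i$ and define $\Psi$ by (4.4). In the other, put $x_i=\Xi(i)$ and sum (4.4) over the points $(l,i,j)$ for each $l$. Both sides have total degree less than $9p$. By the Schwartz–Zippel lemma, if the identity fails, it fails on at least half of $\mathbb F^3$.

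The *view* of a pair at $z=(\alpha,\beta,\gamma)$ is $(\xi(\beta),\xi(\gamma),\psi(z))$. A pair is described by $\operatorname{poly}(p)$ bits and a view by $O(\log p)$ bits. Fix an explicit binary linear code Enc of constant rate and constant relative distance $\delta_0$. We apply it to pairs, and to views padded to the same length. Let $D_z$ be a circuit of size $\operatorname{poly}(p)$ that accepts exactly the strings
$$(\mathrm{Enc}(P),\ \mathrm{Enc}(\text{view of }P\text{ at }z)),\qquad P\text{ admissible}.$$
Apply F4 to each $D_z$ with distance $\delta_0/4$.

Consider a binary table with $m$ columns and $\operatorname{poly}(p)$ rows. Column $i$ is meant to hold the encoding of the $i$th pair and, for every $z$, its view at $z$ and a proof for $D_z$. The rows holding the views at one point $z$ form a single *symbol*. Every other row is a symbol by itself.

A verifier picks a uniform $z$, reads the claimed views, and checks (4.4) at $z$. It then runs the verifier for $D_z$ on all columns with the same coins, computing the encodings of the claimed views itself. It reads $O(1)$ symbols, each of $O(m\log p)$ bits. A solution of the system gives a table that always passes.

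Suppose there is no solution, and fix any table. For each column $i$, let $P_i$ be an admissible pair whose encoding is nearest to the word stored there. For at least half of the points $z$, the views of $P_1,\dots,P_m$ violate (4.4). At such a point, either the first check fails or some column $i$ claims a view different from that of $P_i$.

In the second case, compare the input of that column with any string accepted by $D_z$. If the string comes from $P_i$, the second halves have relative distance at least $\delta_0$. Otherwise, the first halves have relative distance at least $\delta_0/2$. So F4 applies, and the verifier rejects with overall probability at least $1/4$.

Finally, let $X$ be the coin outcomes, labeled by the answers that pass, and let $Y$ be the symbols. Join each outcome to the symbols it reads, repeating edges so that all outcomes have the same constant degree. For any labeling of $Y$, every rejecting outcome has an unsatisfied edge. This gives the required game. $\square$

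### 4.4 The logarithmic term

**Lemma 5** *Fix $0<\varepsilon<1/2$ and let $B$ be large. In randomized time $M^{O(\log\log B)}B^{O(1)}$, a 3-SAT formula with $M$ clauses can be transformed into a number $\sigma$ and a Set Cover instance with sets of size at most $B$. If the formula is satisfiable, $\sigma$ sets suffice. Otherwise, with probability at least $0.9$, more than $(1-\varepsilon)^4\sigma\ln B$ sets are needed. The number of sets is at most $\sigma(\log B)^{O(1)}$ and at most the number of elements.*

*Proof* Put $D=\lceil1/\varepsilon\rceil$, $m=\lceil B^{1-\varepsilon}\rceil$ and $s=(1-\varepsilon)(D-1)\ln m$. Apply F3 with $\ell=O(\log\log B)$, so that unsatisfiable formulas give value less than $\varepsilon/(Ds)^2$. Let $\Sigma$ be the label set of $Y$, and draw independent uniform functions $f_1,\dots,f_m:\Sigma\to\{1,\dots,D\}$.

The elements are the tuples $(y,x_1,\dots,x_D,z)$, where the $x_i$ are neighbors of $y$ and $1\le z\le m$. There is a set for each $x\in X$ and $a\in\Sigma_x$. It contains such a tuple if $x=x_i$ and $f_z(\pi_{xy}(a))=i$ for some $i$.

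Each set has at most $D7^{\ell D}m\le B$ elements. With $\sigma=|X|$, there are at most $7^\ell\sigma\le m\sigma$ sets and at least $m\sigma$ elements. A satisfying labeling gives a cover of size $\sigma$.

Call a set of pairs $(\beta,i)\in\Sigma\times\{1,\dots,D\}$ *scattered* if it has at most $s$ pairs and no $\beta$ occurs twice. A random function has $f(\beta)\ne i$ on all its pairs with probability at least $(1-1/D)^s\ge m^{\varepsilon-1}$. There are $\exp(O(\log B\log\log B))$ scattered sets. So, with probability at least $0.9$, each is avoided in this sense by some $f_z$. Assume this happens.

Suppose a cover has at most $(1-\varepsilon)\sigma s/D$ sets, and let $A_x$ be the labels it uses for $x$. Choose a uniform $y$ and independent uniform neighbors $x_1,\dots,x_D$. By Markov's inequality, $\sum_i|A_{x_i}|\le s$ with probability at least $\varepsilon$. In that event, $\{(\pi_{x_iy}(a),i):a\in A_{x_i}\}$ is not scattered, since otherwise an element would be uncovered. Two of the lists thus contain labels with equal projections.

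Label each $x$ randomly from $A_x$, when this is nonempty. By symmetry, $x_1$ and $x_2$ project to the same label with probability at least $\varepsilon/(Ds)^2$. Labeling each $y$ by the projection from a random neighbor satisfies this fraction of the edges in expectation. Hence the formula is satisfiable. Finally, $(1-\varepsilon)s/D\ge(1-\varepsilon)^4\ln B$. $\square$

**Proposition 2** *Fix $\varepsilon>0$. If $n$ and $h$ are large and $M,h\le(\log n)^{O(1)}$, then 3-SAT with $M$ clauses reduces in time $n^{O(1)}$, with gap $(1-\varepsilon)\ln h$, to unit weight ACSP-t with $n$ nodes and height at most $h$.*

*Proof* Apply Lemma 5 with a small constant $\varepsilon'$ and $B=\lfloor\varepsilon'h\rfloor$. For each set, attach a path of $h-1$ edges to the root. At its end, attach one leaf per element of the set, colored by that element. There are $n^{o(1)}$ nodes before padding. By (3.1), the two cases give $\mathrm{OPT}\le2\sigma(h+B)$ and $\mathrm{OPT}>2(h-1)(1-\varepsilon')^4\sigma\ln B-h$. $\square$

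### 4.5 The lower bounds

**Theorem 1** *Assume QH. There is a constant $c>0$ with the following property. Let $\varepsilon>0$, let $h=h(n)\le n$ tend to infinity and be computable in time $n^{O(1)}$, and put $t=\max\{4,h/\log n\}$. No algorithm running in time $n^{O(\log\log n)}$ approximates unit weight ACSP-t of height at most $h$ within*
$$\max\Big\{(1-\varepsilon)\ln h,\ \ c\,\frac{\log^2t}{\log\log t}\Big\}.$$
*If $\log t\ge\sqrt{\log\log n}$, the second bound holds even with at most $h$ colors.*

*Proof* Given $N$ quadratic equations in $N$ variables, set $\log n=\lceil N/(\log N)^{a_0+1}\rceil$. Then $n^{O(\log\log n)}=2^{O(N/(\log N)^{a_0})}$. It therefore suffices to give a reduction with the stated gap in time $n^{O(1)}$.

First suppose $\log t\ge\sqrt{\log\log n}$. With $C$ from Lemma 4, put
$$\Lambda=\lfloor(\log t)/30\rfloor,\qquad p=\Lambda^{2a_0+4},\qquad d=\lfloor\Lambda/(4C\log p)\rfloor .$$
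Let $G_1$ be the $(p^C,s)$-game of Lemma 4. Let $G_0$ be its $\ell$-fold repetition, a $(p^{C\ell},\ell s)$-game. By F2, some $\ell=O(\log\Lambda)$ makes its value at most $1/(64\Lambda^2)$ for unsolvable systems. For large $n$ we have $\ell\le d$.

We check (4.3). The third condition holds because $t\le n$. For the first,
$$\log\big(2q_0(2q_1)^d\big)\le d+1+2dC\log p\le\Lambda .$$
For the second, note that $N/\log n=O(\Lambda^{2a_0+2})$, so
$$(\ell+d)s\le\frac\Lambda2\Big(\frac Np+1\Big)=O\Big(\frac{\log n}{\Lambda}\Big)+\frac\Lambda2\le\frac12\log n .$$
Proposition 1 gives gap $\Omega(d\Lambda)=\Omega(\log^2t/\log\log t)$. The height and the number of colors are at most $2^{10\Lambda+7}\log n\le h$.

If $h>\log^2n$, this gap exceeds $\ln h$. If $h\le\log^2n$, write the system as a formula with $N^{O(1)}$ clauses. Proposition 2 then gives gap $(1-\varepsilon)\ln h$, where we may assume $\varepsilon\le1/2$. We use whichever available reduction has the larger gap. In the remaining range $\log t<\sqrt{\log\log n}$, we have $\log^2t\le\log h$, so Proposition 2 alone suffices when $c$ is small. $\square$

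**Theorem 2** *Assume SH. There is an absolute constant $c>0$ with the following property. Fix $a,\delta,\varepsilon>0$. No algorithm running in time $n^{O((\log n)^\delta)}$ approximates unit weight ACSP-t of height at most $(\log n)^a$ within $(1-\varepsilon)a\ln\ln n$ or, if $a>1$, within*
$$c\,\frac{(a-1)^2}{\delta}\log\log n .$$
*If $\delta\le(a-1)/100$, the second bound holds even with at most $(\log n)^a$ colors.*

*Proof* Given a formula with $M$ clauses, set $\nu=\log n=\lceil M^{1/(1+2\delta)}\rceil$. The allowed time is $2^{O(M^{(1+\delta)/(1+2\delta)})}$, which SH excludes for 3-SAT.

Proposition 2 gives the first bound. It also gives the second when $\delta>(a-1)/100$, since then $(a-1)^2/\delta<100a$. Otherwise put
$$\Lambda=\lfloor(a-1)(\log\nu)/11\rfloor,\qquad d=\lfloor(a-1)/(100\delta)\rfloor\ge1 .$$

Apply F1 with $\epsilon=1/(64\Lambda^2)$. The game has $\nu^{1+2\delta+o(1)}$ vertices and labels of $\nu^{o(1)}$ bits. Divide each side evenly into blocks, at most $q=\lceil\nu^{4\delta}\rceil$ in total, and list all labelings of each block. This gives a $(q,s)$-game with $s=o(\nu)$.

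Use it as both $G_0$ and $G_1$, with $\eta=1/2$. Conditions (4.3) hold because $d$ is constant and
$$(d+1)\log(2q)\le0.08(a-1)\log\nu+O(1)\le\Lambda .$$
Proposition 1 gives gap $\Omega(d\Lambda)$, with height and number of colors at most $\nu^a$. $\square$

## 5 Approximation algorithm

Fix an integer $g\ge2$, which controls the running time, and put $b=g\lceil\log n\rceil$. Give each edge the color of its lower endpoint, and let $\operatorname{col}(S)$ be the set of colors on an edge set $S$.

We use the standard centroid split. A rooted tree with $m\ge2$ edges is the union of two edge disjoint subtrees that share one node and have between $m/3$ and $2m/3$ edges each. The *upper* part contains the root, and the *lower* part is rooted at the shared node.

### 5.1 Finding a profitable subtree

Let $\mathcal K$ be a family of at most $g$ edge disjoint subtrees, each rooted at its top node. A *selection* from $\mathcal K$ is a union of one rooted subtree, possibly edgeless, of each member. Given edge costs in $\{0,1\}$, a set $U$ of colors, a reward $\alpha>0$ and an integer $j\ge0$, define
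$$\operatorname{score}_j(S)=(j+1)\,\alpha\,|U\cap\operatorname{col}(S)|-\operatorname{cost}(S).$$

The procedure in Fig. 1 finds a selection of high score. It is first called on a single tree, so $j=0$ occurs only with a single tree.

For $j=0$ we use color coding. Alon et al. (1995) construct $2^{O(b)}\log n$ maps $U\to\{1,\dots,b\}$ such that every set of at most $b$ colors is mapped injectively by one of them. For each map and each $I\subseteq\{1,\dots,b\}$, dynamic programming over subsets finds the cheapest rooted subtree whose colors in $U$ take all values in $I$. We return the candidate of highest score. This takes time $2^{O(b)}n^{O(1)}$.

```
function FIND(K, cost, U, j)
 1: if K is empty then return the empty set
 2: if j = 0 then return the result of color coding
 3: split each member of K that has at least two edges;
    a member with one edge counts as an upper part
 4: for each way to discard some lower parts, and to mark as heavy
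    fewer than g remaining parts, each with at least two edges, do
 5:    P ← union of the paths from the root of each member
           to the root of its lower part, if that part remains
 6:    cost' ← cost with the edges of P set to 0;  S ← P;  U' ← U
 7:    for each remaining part H that is not heavy do
 8:       S_H ← FIND({H}, cost', U', j − 1)
 9:       S ← S ∪ S_H;  U' ← U' \ col(S_H)
10:    S_* ← FIND(heavy parts, cost', U', j);  S ← S ∪ S_*
11: return the set S of highest score_j found
```
**Fig. 1** Recursive search for a profitable selection

Each call makes at most $8^g(2g+1)$ recursive calls. In each of these, either $j$ decreases or the largest member shrinks to at most $2/3$ of its size. For $j=O(\log n)$, the total time is therefore $n^{O(g)}$.

**Lemma 6** *The returned selection $S$ satisfies $\operatorname{score}_j(S)\ge\alpha|Q|-\operatorname{cost}(O)$ for every selection $O$ and every $Q\subseteq U\cap\operatorname{col}(O)$ with $|Q|\le bg^j$.*

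*Proof* We use induction on the recursion. The empty family is trivial. For $j=0$, take a map that is injective on $Q$ and let $I$ be the image of $Q$.

For $j\ge1$, assign each color of $Q$ to one edge of $O$ of that color. Consider the iteration that discards the lower parts containing no edge of $O$, and marks as heavy the parts assigned more than $bg^{j-1}$ colors. There are fewer than $g$ of these, and $P\subseteq O$.

Let $Q_H$ and $O_H$ be the portions of $Q$ and $O$ in a part $H$. Let $Q_*$ and $O_*$ be the portions in the heavy parts. Let $L$ be the set of all colors removed in line 9. By induction, the calls in line 8 together satisfy
$$j\alpha|L|-\sum_H\operatorname{cost}'(S_H)\ \ge\ \sum_H\big(\alpha|Q_H\setminus L|-\operatorname{cost}'(O_H)\big).$$
The call in line 10 satisfies
$$(j+1)\alpha|(U\setminus L)\cap\operatorname{col}(S_*)|-\operatorname{cost}'(S_*)\ \ge\ \alpha|Q_*\setminus L|-\operatorname{cost}'(O_*).$$
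Add these inequalities, use $|Q\setminus L|\ge|Q|-|L|$, and subtract $\operatorname{cost}(P)$ from both sides. This proves the claim for this iteration, and hence for the best one. $\square$

### 5.2 Covering all colors

**Theorem 3** *For all integers $g,h\ge2$, unit weight ACSP-t of height at most $h\le n$ has a deterministic algorithm with running time $n^{O(g)}$ and ratio*
$$\ln h+O\Big(\log\tau+\frac{\log^2\tau}{\log g}\Big),\qquad\text{where }\ \tau=2+\frac{h\log h}{g\log n}.$$
*In particular, ratio $(1+o(1))\ln h+O(\log^2t)$ is attainable in polynomial time, where $o(1)$ refers to $h\to\infty$.*

*Proof* Guess a deepest node $v$ of an optimal walk. Contract the path from $r$ to $v$ and regard its colors as covered. The rest of the optimum is a rooted subtree with $Z$ edges, where $\mathrm{OPT}=\operatorname{depth}(v)+2Z$. We also guess $Z$. By (3.1), it suffices to cover the remaining colors by a rooted subtree whose size is at most $Z$ times the claimed ratio. There are at most $Z$ such colors.

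Put $\epsilon=1/\lceil\log h\rceil$ and $\ell=h/\epsilon$. For the analysis, repeatedly split the optimal subtree until every piece has at most $3\ell$ edges. If any split occurs, there are at most $Z/\ell$ pieces. Extend each piece to the root. The extended pieces have at most $4\ell$ edges each and at most $(1+\epsilon)Z$ edges in total.

Suppose a set $U$ of $u\ge1$ colors is still uncovered. By averaging, some extended piece $O$ and some nonempty $Q\subseteq U\cap\operatorname{col}(O)$ satisfy $|O|/|Q|\le(1+\epsilon)Z/u$. If $Q$ has more than $\lceil4\ell u/Z\rceil$ colors, shrink it to that size. The inequality remains true because $|O|\le4\ell$.

Let $u_0=bZ/(4\ell)$, and let $j\ge0$ be least with $u\le u_0g^j$. Then $|Q|\le bg^j$. Call FIND on the whole tree with unit costs and $\alpha=(1+2\epsilon)Z/u$. By Lemma 6, the result has positive score. It therefore covers new colors at a price of at most $(j+1)\alpha$ edges each. A path to one uncovered color has price at most $h$. Buy the option with the lower price, and repeat.

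Since $u\le Z$, we always have $j\le J:=\max\{0,\lceil\log_g(4\ell/b)\rceil\}$. Number the colors in reverse order of coverage, so that color $x$ is covered at a step with $u\ge x$. Its price is at most $\min\{h,(1+2\epsilon)(J+1)Z/x\}$.

For $x\le u_0/2$, the factor $J+1$ can be dropped. This is clear if $j=0$. If $j\ge1$, then $u>2^{j-1}u_0\ge(j+1)u_0/2\ge(j+1)x$. The total size is thus at most
$$(1+2\epsilon)\Big(\sum_{x=1}^{Z}\min\{h,Z/x\}+J\sum_{u_0/2<x\le Z}\frac Zx\Big).$$
The first sum is at most $Z(1+\ln h)$. If $J\ge1$, the second is at most $Z(1+\ln(8\ell/b))=O(Z\log\tau)$. Finally, $J=O(1+\log\tau/\log g)$ and $\epsilon\ln h\le1$.

For the last assertion, take $g=2$ and note that $\log\tau=O(\log t+\log\log h)$. $\square$

## 6 Discussion of the bounds

### 6.1 The effect of height

The following statements concern unit weights and height bounds as in Theorem 1.

**Corollary 1** *Assume QH.*

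(i) *If $\log t=o(\sqrt{\log\log n})$, the best polynomial time ratio is $(1+o(1))\ln h$.*

(ii) *If $\log t=\omega(\sqrt{\log\log n\cdot\log\log\log n})$, no polynomial time algorithm has ratio $O(\log h)$.*

(iii) *If $h\le(\log n)^{O(1)}$, the best ratio in time $n^{O(\log\log n)}$ is $\Theta(\log h+\log^2t/\log\log t)$.*

*Proof* Combine Theorems 1 and 3. In (i) we have $\log^2t=o(\log h)$, and in (ii) we have $\log^2t/\log\log t=\omega(\log h)$. For (iii), take $g=\lceil\log\log n\rceil$. Then $\tau=O(t)$ and $\log\log t=O(\log g)$. $\square$

Under QH, logarithmic approximability therefore ends at height
$$h=\log n\cdot2^{(\log\log n)^{1/2+o(1)}}.$$

**Corollary 2** *Assume SH and fix $a,\delta>0$. At height $(\log n)^a$, the best ratio in time $n^{O((\log n)^\delta)}$ is, for large $n$, within absolute constant factors of*
$$\Big(a+\frac{\max\{0,a-1\}^2}{\delta}\Big)\log\log n .$$
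*In polynomial time, the best ratio is $(a+o(1))\ln\ln n$ for $a\le1$, and no ratio $O(\log\log n)$ is attainable for $a>1$.*

*Proof* Combine Theorem 2 with Theorem 3 for $g=\lceil(\log n)^\delta\rceil$ and for $g=2$. For the last assertion, take $\delta$ arbitrarily small in Theorem 2. $\square$

By (3.1), the optimal walk and the smallest rooted subtree containing all colors differ in cost by at most a factor of two. Up to that factor, our lower bounds also hold for Group Steiner Tree on unit weight trees with disjoint groups.

### 6.2 The effect of the node to color ratio

The deep trees of Akçay et al. (2018) are complete binary trees. For unit weights, the next theorem gives a worst case counterpart to their observation about $n/k$.

**Theorem 4** *For every $\varepsilon>0$ and all sufficiently large $\rho$, ACSP-t on unit weight complete binary trees with $n/k\le\rho$ has a polynomial time $(1+\varepsilon)\ln\ln\rho$ approximation. For sufficiently large constant $\rho$, ratio $(1-\varepsilon)\ln\ln\rho$ is not attainable in polynomial time unless NP $\subseteq$ BPP.*

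*Proof* For the algorithm, we may assume $\rho\le n$. Put $h=\lceil\log\rho\rceil$. At most $n/2^h\le k$ nodes lie at height $h$ or more above the leaves. Contract them into the root and regard their colors as covered. Pad to $n$ nodes and apply Theorem 3, noting that $t=4$. Undoing the contraction adds at most $2(k-1)\le2\,\mathrm{OPT}$ steps.

For the lower bound, put $h=\lfloor\log\rho\rfloor-2$. Apply Lemma 5 with a small constant $\varepsilon'$ and $B=\lfloor\varepsilon'h\rfloor$. Suppose it produces $m$ sets, and choose $p$ with $m\le2^p<2m$.

In the complete binary tree of height $p+h$, give each set its own node at depth $p$. Color the leftmost leaves below that node by the elements of the set. Since there are at least $m$ elements, $n<2^{p+h+1}\le\rho m\le\rho k$.

Any $\sigma$ nodes at depth $p$ can be joined to the root by at most $\sum_{i\le p}\min\{2^i,\sigma\}=O(\sigma\log\log B)$ edges. A satisfiable formula therefore gives
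$$\mathrm{OPT}\le2\sigma\big(h+2B+O(\log\log B)\big).$$
An unsatisfiable formula gives, with probability at least $0.9$,
$$\mathrm{OPT}>2h(1-\varepsilon')^4\sigma\ln B-(p+h).$$
As $p=O(\sigma h)$, the gap is $(1-O(\varepsilon'))\ln\ln\rho$. $\square$

## 7 Conclusion

On unit weight trees, *ACSP-t* can be approximated within about $\ln h$ as long as the height is close to $\log n$ or smaller. Under QH this is optimal, and a nearly quadratic term in $\log(h/\log n)$ is unavoidable at greater heights. Under SH, the leading constant in front of $\ln h$ already jumps from one to infinity when the height passes from $\log n$ to $(\log n)^{1+\varepsilon}$.

Two questions remain open. In polynomial time, our upper and lower bounds differ by a factor $O(\log\log t)$. We close this gap only for polylogarithmic heights and in time $n^{O(\log\log n)}$. Also, our nearly quadratic bound at those heights needs QH, and we do not know whether it follows from FPT $\ne$ W[1].

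## References

Akçay, M.B., Akcan, H., Evrendilek, C.: All Colors Shortest Path problem on trees. J. Heuristics **24**, 617–644 (2018)

Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM **42**(4) (1995)

Anglès d'Auriac, J.-A., Cohen, N., El Maftouhi, H., Harutyunyan, A., Legay, S., Manoussakis, Y.: Connected tropical subgraphs in vertex-colored graphs. Discrete Math. Theor. Comput. Sci. **17**(3), 327–348 (2016)

Belgi, A., Nutov, Z.: Group Steiner Tree and directed submodular orienteering (2026). arXiv:2612.31745

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S.: Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput. **36**(4) (2006)

Bilge, Y.C., Çağatay, D., Genç, B., Sarı, M., Akcan, H., Evrendilek, C.: All colors shortest path problem (2015). arXiv:1507.06865

Chekuri, C., Even, G., Kortsarz, G.: A greedy approximation algorithm for the group Steiner problem. Discrete Appl. Math. **154**, 15–34 (2006)

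Chekuri, C., Pál, M.: A recursive greedy algorithm for walks in directed graphs. In: FOCS (2005)

Cohen-Addad, V., Gupta, A., Kumar, A., Lee, E., Li, J.: Tight FPT approximations for k-median and k-means. In: ICALP (2019)

Cygan, M., Kortsarz, G., Laekhanukit, B.: On subexponential running times for approximating directed Steiner tree and related problems (2018). arXiv:1811.00710

Dinur, I., Reingold, O.: Assignment testers: towards a combinatorial proof of the PCP theorem. SIAM J. Comput. **36**(4) (2006)

Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**(4) (1998)

Garg, N., Konjevod, G., Ravi, R.: A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms **37**(1), 66–84 (2000)

Grandoni, F., Laekhanukit, B., Li, S.: $O(\log^2k/\log\log k)$-approximation algorithm for Directed Steiner Tree: a tight quasi-polynomial-time algorithm. In: STOC (2019)

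Guruswami, V., Lin, B., Ren, X., Sun, Y., Wu, K.: Parameterized Inapproximability Hypothesis under Exponential Time Hypothesis. In: STOC (2024)

Guruswami, V., Lin, B., Ren, X., Sun, Y., Wu, K.: Almost optimal time lower bound for approximating parameterized CSP assuming ETH. In: STOC (2025)

Hajiaghayi, M., Yun, C.: Tight approximation bounds for Group Steiner Tree and Directed Steiner Tree (2026). arXiv:2612.22610

Halperin, E., Kortsarz, G., Krauthgamer, R., Srinivasan, A., Wang, N.: Integrality ratio for group Steiner trees and directed Steiner trees. SIAM J. Comput. **36**(5) (2007)

Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: STOC, pp. 585–594 (2003)

Lin, B.: A simple gap-producing reduction for the parameterized set cover problem. In: ICALP (2019)

Lund, C., Yannakakis, M.: On the hardness of approximating minimization problems. J. ACM **41**(5) (1994)

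Moshkovitz, D., Raz, R.: Two-query PCP with subconstant error. J. ACM **57**(5) (2010)

Rao, A.: Parallel repetition in projection games and a concentration bound. SIAM J. Comput. **40**(6) (2011)

Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3) (1998)

Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: STOC (2001)
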